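# A Short Proof of the Value Function Reformulation of Two-Stage Quadratic Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Özaltın, Prokopyev and Schaefer reformulate two-stage quadratic integer programs with stochastic right-hand sides in terms of the value functions of both stages. We give a short proof of their equivalence theorem, assuming as they do finitely many scenarios, a nonempty bounded first stage and finite recourse values. The proof applies the classical device of resource allocation: both problems are obtained from one program, by eliminating a variable or by fixing it. No property of value functions is used. For integral constraint matrices, the same program shows that some minimal tender is optimal. We also give a direct proof of their column reduction for a nonnegative technology matrix and a nonnegative diagonal first-stage quadratic term. This last result needs an additional assumption on the first-stage constraints, without which we show that it fails.

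## 1 Introduction

The subject of this note is the two-stage problem studied by Özaltın et al. [7]:

$$(P1):\quad \max\{f(x)+\mathbb{E}_\omega \mathbf{Q}(x,\omega)\mid x\in X\}, \tag{1}$$

where $X=\{x\in\mathbb{Z}_+^{n_1}\mid Ax\le b\}$ and

$$\mathbf{Q}(x,\omega)=\max\{g(y)\mid Wy\le h(\omega)-Tx,\ y\in\mathbb{Z}_+^{n_2}\}. \tag{2}$$

The objective functions are $f(x)=\frac12x^T\Lambda x+c^Tx$ and $g(y)=\frac12y^T\Gamma y+d^Ty$, with real symmetric matrices $\Lambda$ and $\Gamma$ that may be indefinite. Only the vector $h(\omega)\in\mathbb{R}^{m_2}$ depends on the scenario $\omega\in\Omega$.

Giving each scenario its own recourse vector produces the extensive form

$$\begin{aligned}
\max\quad & f(x)+\mathbb{E}_\omega g(y(\omega))\\
\text{subject to}\quad & Tx\le h(\omega)-Wy(\omega) && \forall\omega\in\Omega,\\
& x\in X,\quad y(\omega)\in\mathbb{Z}_+^{n_2} && \forall\omega\in\Omega.
\end{aligned}\tag{3}$$

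The standing assumptions of [7] are as follows.

**A1** There are finitely many scenarios, each of positive probability.

**A2** The set $X$ is nonempty and bounded.

**A3** Each value $\mathbf{Q}(x,\omega)$, with $x\in X$ and $\omega\in\Omega$, is finite.

**A4** The matrices $A$, $T$ and $W$ have integer entries.

With $x$ fixed, (3) separates by scenario, and its value is the objective value of $x$ in $(P1)$. A maximum over the empty set is $-\infty$. Maxima over recourse vectors may be read as suprema, since we never need them to be attained.

The main theorem of [7], on which its two-phase method rests, is Theorem 4.1 there. It states that $(P1)$ is equivalent to a problem $(P2)$ over the vectors $Tx$. We prove it in full, without **A4**. The existing approach passes solutions between the two problems and compares their objective values, using the monotonicity of the second-stage value function. We replace these comparisons and the monotonicity lemma with one observation about the constraints of (3). The gain is modest: the existing argument is also elementary and, once condensed, is no longer than ours. Our proof is simpler in what it relies on, and Remark 3.1 makes the comparison explicit.

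Section 2 discusses earlier work. Section 3 states and proves the reformulation theorem. Section 4 gives short proofs of two results on minimal tenders, the second under an additional assumption. Section 5 concludes.

## 2 Literature Review

The theorem comes from stochastic integer programming and the proof device comes from decomposition theory, so we discuss the two in turn.

### 2.1 Stochastic Integer Programming

Ahmed et al. [1] transform two-stage linear programs with integer recourse into problems over the tender variables. Kong et al. [5] treat pure integer linear programs through the value functions of both stages, and introduce minimal tenders. Özaltın et al. [7] extend this approach to quadratic objectives. They omit the proof of their reformulation theorem, referring to the proof of Theorem 3.2 in [1]. Related reformulations are used by Trapp et al. [9] and Tavaslıoğlu et al. [8].

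For linear objectives, minimal right-hand sides are studied further in [9] and by Brown et al. [2]. Fallah et al. [3] relate them to efficient frontiers. The exchange argument in our Section 4.2 is that of [7, Proposition 6.2], and a linear version appears in [2, Proposition 7].

### 2.2 Resource-Directive Decomposition

A constraint linking several subsystems can be split by a new variable that allocates the shared resource among them. Fixing the allocation decouples the subsystems, and the master problem optimizes the sum of their value functions. This idea goes back at least to Kornai and Lipták [6], and Geoffrion [4] develops it for nonlinear systems. Our proof applies it with the tender as the allocation to the first stage. We claim no novelty for the device.

## 3 Value Function Reformulation

For $\beta\in\mathbb{R}^{m_2}$, the value functions of the two stages are

$$\psi(\beta)=\max\{f(x)\mid x\in S_1(\beta)\},\qquad S_1(\beta)=\{x\in X\mid Tx\le\beta\}, \tag{4}$$

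$$\phi(\beta)=\max\{g(y)\mid y\in S_2(\beta)\},\qquad S_2(\beta)=\{y\in\mathbb{Z}_+^{n_2}\mid Wy\le\beta\}. \tag{5}$$

Write $opt(\beta)$ for the set of maximizers in (4), and $\mathbf{B}^1=\{Tx\mid x\in X\}$ for the set of *tenders*. The reformulation is

$$(P2):\quad\max\{\psi(\beta)+\mathbb{E}_\omega\phi(h(\omega)-\beta)\mid\beta\in\mathbf{B}^1\}. \tag{6}$$

Under **A1**–**A3**, the set $\mathbf{B}^1$ is finite and nonempty. At each of its points, the objective of (6) is finite and $opt(\beta)$ is nonempty.

**Theorem 3.1** [7, Theorem 4.1] *Assume **A1**–**A3**. Then $(P1)$ and $(P2)$ have the same optimal value. If $\beta^*$ is optimal for $(P2)$, then every $\hat x\in opt(\beta^*)$ is optimal for $(P1)$.*

**Proof:** Consider maximizing $f(x)+\mathbb{E}_\omega g(y(\omega))$ over $x\in X$, $\beta\in\mathbf{B}^1$ and $y(\omega)\in\mathbb{Z}_+^{n_2}$, subject to

$$Tx\ \le\ \beta\ \le\ h(\omega)-Wy(\omega)\qquad\forall\omega\in\Omega. \tag{7}$$

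*Fix $\beta$.* Then $x$ ranges over $S_1(\beta)$ and each $y(\omega)$ ranges independently over $S_2(h(\omega)-\beta)$, so the best value is $\psi(\beta)+\mathbb{E}_\omega\phi(h(\omega)-\beta)$. Hence the program has the optimal value of $(P2)$, and it keeps this value when $x$ is fixed at $\hat x$ (take $\beta=\beta^*$).

*Eliminate $\beta$.* It does not occur in the objective, and a tender satisfying (7) exists exactly when $Tx\le h(\omega)-Wy(\omega)$ for all $\omega$ (take $\beta=Tx$). What remains is the extensive form (3). Thus $(P1)$ has that same optimal value, and $\hat x$ achieves it. ∎

**Remark 3.1** For comparison, here is the argument by objective values in the shortest form we know. It is our adaptation to (4) of the argument of [1] as we recall it, and not a quotation. Put

$$R(\beta)=\mathbb{E}_\omega\phi(h(\omega)-\beta).$$

One first shows that $\phi$ is nondecreasing [7, Proposition 3.7], so that $R$ is nonincreasing. For each $x\in X$ one then checks

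$$\begin{aligned}
f(x)+R(Tx)&\le\psi(Tx)+R(Tx)\le\psi(\beta^*)+R(\beta^*)\\
&=f(\hat x)+R(\beta^*)\le f(\hat x)+R(T\hat x).
\end{aligned}\tag{8}$$

Finally, setting $x=\hat x$ gives equality of the optimal values. The last inequality in (8) is needed because $T\hat x$ may differ from $\beta^*$. In (7), such slack needs no separate treatment.

**Remark 3.2** The proof of Theorem 3.1 applies to arbitrary real-valued $f$ and $g$. It also applies when $\mathbf{B}^1$ is replaced by any larger set, such as an enclosing hyper-rectangle. In that case the objective of (6) is taken to be $-\infty$ wherever $S_1(\beta)$ or some $S_2(h(\omega)-\beta)$ is empty.

## 4 Finding the Optimal Tender

We turn to two results that shrink $(P2)$. The first restricts the tenders to be examined, and the second removes first-stage columns. We keep the notation $R$ of Remark 3.1 and write $e_i$ for a unit vector of the appropriate dimension.

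### 4.1 Minimal Tenders

**Definition 4.1** [5] *A tender $\beta\in\mathbf{B}^1$ is minimal if $\psi(\beta-e_i)<\psi(\beta)$ for $i=1,\dots,m_2$. The set of minimal tenders is denoted by $\Theta$.*

In [7], $T$ is taken to be nonnegative here, and indices with $\beta_i=0$ are exempt. The definitions agree in that case, because $\psi(\beta-e_i)=-\infty$ for such indices.

Under **A4**, for a tender $\beta$ the set $S_1(\beta-e_i)$ consists of those $x\in S_1(\beta)$ with $(Tx)_i<\beta_i$. Since these sets are finite, for $\beta\in\mathbf{B}^1$ we have

$$\beta\in\Theta\quad\Longleftrightarrow\quad Tx=\beta\ \text{ for every }x\in opt(\beta). \tag{9}$$

The forward implication of (9) and, for nonnegative $T$, the next theorem appear as Lemma 6.1 and Theorem 6.2 of [7], where they are credited to [5].

**Theorem 4.1** *Under **A1**–**A4**, some minimal tender is optimal for $(P2)$.*

**Proof:** Among the finitely many optimal tenders, choose $\beta^*$ minimal in the componentwise order. Let $\hat x\in opt(\beta^*)$. Any solution $(\hat x,\beta^*,y)$ of (7) remains a solution, with the same objective value, when $\beta^*$ is lowered to $T\hat x$. So $T\hat x$ is also an optimal tender, and $T\hat x=\beta^*$ by the choice of $\beta^*$. Now (9) gives $\beta^*\in\Theta$. ∎

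### 4.2 Removing First-Stage Columns

As in [7, Section 6.3], let $T$ be nonnegative and let $\Lambda$ be diagonal and nonnegative. Denote column $j$ of $T$ by $t_j$, and put

$$\mathcal{T}=\{j\mid\Lambda_{jj}>0,\ kt_j\in\Theta\text{ for some integer }k\ge1\}\ \cup\ \{j\mid\Lambda_{jj}=0,\ t_j\in\Theta\}.$$

Define $\psi'$ by adding to (4) the restrictions $x_j=0$ for $j\notin\mathcal{T}$. We need one assumption that is not stated in that section of [7].

**A5** If $x\in X$, $x'\in\mathbb{Z}_+^{n_1}$ and $Tx'\le Tx$, then $x'\in X$.

It holds when every row of $A$ is also a row of $T$, which is the convention of the computational study in [7]. The next result is Theorem 6.3 of [7] with **A5** added.

**Theorem 4.2** *Assume **A1**–**A5**, with $T$ nonnegative and $\Lambda$ diagonal and nonnegative. Then $\psi'=\psi$ on $\Theta$, and*

$$\max_{\beta\in\Theta}\{\psi'(\beta)+R(\beta)\}=\max_{\beta\in\mathbf{B}^1}\{\psi'(\beta)+R(\beta)\}=\max_{\beta\in\mathbf{B}^1}\{\psi(\beta)+R(\beta)\}. \tag{10}$$

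*Every optimal solution of the leftmost problem is optimal for $(P2)$.*

**Proof:** Let $\beta\in\Theta$, $\hat x\in opt(\beta)$ and $\hat x_j\ge1$. We show that $j\in\mathcal{T}$.

Put $u=\hat x_je_j$ if $\Lambda_{jj}>0$, and $u=e_j$ otherwise. Let $v=\hat x-u\in\mathbb{Z}_+^{n_1}$. In both cases $u^T\Lambda v=0$, so $f(\hat x)=f(u)+f(v)$. Since $Tu\le T\hat x$, assumption **A5** gives $u\in X$, and so $Tu\in\mathbf{B}^1$.

Take any $w\in opt(Tu)$. Then $T(w+v)\le T\hat x\le\beta$, so $w+v\in S_1(\beta)$ by **A5**. Moreover,

$$f(w+v)=f(w)+f(v)+w^T\Lambda v\ \ge\ f(u)+f(v)=\psi(\beta).$$

Thus both $w+v$ and $u+v$ lie in $opt(\beta)$, and (9) yields $Tw=Tu$. As $w$ was arbitrary, (9) shows that $Tu\in\Theta$. Hence $j\in\mathcal{T}$.

It follows that $\hat x$ is feasible for the problem defining $\psi'(\beta)$, so $\psi'=\psi$ on $\Theta$. Since $\psi'\le\psi$ everywhere, the remaining assertions follow from Theorem 4.1. ∎

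The same proof works for any index set containing $\mathcal{T}$. It does not use superadditivity of $\psi$ or the quadratic complementary slackness results through which [7] reaches the reduction (Propositions 3.8 and 3.13 and Corollaries 3.3 and 3.5 there).

**Remark 4.1** Assumption **A5** cannot simply be dropped. Take one scenario and

$$X=\{0,1\}^2,\quad f(x)=3x_1+3x_2,\quad T=(1\ \ 2),\quad g(y)=y,\quad W=1,\quad h=3.$$

All other hypotheses of Theorem 4.2 hold, and the values on $\mathbf{B}^1$ are as follows.

| $\beta$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\psi(\beta)$ | 0 | 3 | 3 | 6 |
| $\psi'(\beta)$ | 0 | 3 | 3 | 3 |
| $R(\beta)$ | 3 | 2 | 1 | 0 |

Here $\Theta=\{0,1,3\}$ and $\mathcal{T}=\{1\}$. The only optimal solution of $(P2)$ is $\beta=3$, with value 6. The only optimal solution of the reduced problem is $\beta=1$, with value 5. Therefore Lemma 6.2 and the first assertion of Theorem 6.3 in the preprint version of [7] need an additional hypothesis such as **A5**. The reformulation theorem is unaffected.

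## 5 Concluding Remarks

The equivalence of $(P1)$ and $(P2)$ comes from placing the tender between the two sides of the linking constraints. Eliminating it returns the extensive form, and fixing it separates the stages. Neither step involves the form of the objective. Integrality of $T$ is first used in the description of minimal tenders, and the structure of $\Lambda$ only in the removal of columns. We have not addressed the algorithms of [7] for computing the two value functions.
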